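# BUILT UNTIL COMPLETE: THE LAW OF THE FEATURES A RECURRENT NETWORK LEARNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The word problem of a finite abelian group can be solved with any set of Fourier features that generates the dual group. We ask which set training produces, and answer with a formula. We study a recurrent network whose units rotate by an angle chosen by each symbol. Its angles and its readout are trained together, by gradient flow on the logistic loss of one bit per position. For long strings, slowly moving angles and large width, we solve this training from random initial weights to a correct recognizer. The network builds features one at a time and keeps each for an exponentially long time. Each is drawn from outside the subgroup the earlier ones generate, with probability proportional to the density of the initial weights at that feature. When the features generate the group, building stops, however many units are unused. The result is always a smallest generating set around the first feature exactly when the group is elementary abelian or its order is a product of two primes. The law depends on the alphabet and not on the frequencies of the symbols. Adding rare symbols can make the network lose one counter's own feature.

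## 1 INTRODUCTION

Networks trained on group tasks compute with a few Fourier features, and different seeds give different ones (Nanda et al., 2023; Chughtai et al., 2023; Rangamani, 2025). Anonymous (2026) posed the selection problem for recurrent recognizers of abelian groups, and proved that the features of any solution generate the dual group. In their experiments the first feature built is almost always kept, and it often displaces the feature of one counter. They conjectured that training completes a smallest generating set around it. Their proof of keeping holds the features fixed and moves only amplitudes and readouts. The existing theories of how Fourier features arise treat feed-forward networks (Kunin et al., 2025; He et al., 2026; Yarotsky et al., 2026), and Marchetti et al. (2026) leave the recurrent case open. Here we ask for the whole answer in a recurrent network: what is the distribution of the set of features that training builds?

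Specifically, we study the rotation cell, a diagonal selective state-space layer with no decay and no additive input (Shikder et al., 2026). It starts with random angles, and on long strings no unit is then correlated with any feature. We prove that training builds the sequence of features $\chi_1,\dots,\chi_r$ with limiting probability

$$\prod_{i=1}^{r}\frac{\omega(\chi_i)}{\sum_{\chi\notin\langle\chi_1,\dots,\chi_{i-1}\rangle}\omega(\chi)},\tag{1}$$

where $\omega$ is the density of a unit's initial angles (Theorem 1). The formula holds for every finite abelian group and every alphabet of two or more symbols.

We begin with the mechanism, which does not use small recurrent weights. As strings grow long, the loss seen by one unit develops a pole at every feature. Units race toward the poles, and the first to arrive locks on. The logistic loss then saturates on the strings that the built features can reject. This removes the poles of the entire subgroup they generate, and the race resumes among the remaining poles (Theorem 4).

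The law decides the conjecture for this cell, group by group (Corollary 2). It gives conditions under which one counter goes missing (Corollary 3). It also shows why the features are few. The logistic loss builds at most $\log_2|G|$ of them, while the squared loss, in the same network, builds them all (Proposition 6).

## 2 PROBLEM SETTING

### 2.1 The task

**Definition 1 (Instance).** An instance consists of a non-trivial finite abelian group $G$, an alphabet $A$ of $n\ge2$ symbols, shifts $\sigma:A\to G$ that generate $G$, and symbol probabilities $p_s>0$. The state $g$ of a string is the sum of its shifts, and its label is $y=\mathbf 1[g=0]$.

A training string has independent symbols and a geometric length on $\{0,1,\dots\}$ with mean $T$. Every prefix is labelled, the empty one included. The loss $\mathcal L$ is the expected sum of the logistic losses of the prefixes, divided by $T+1$. The geometric law is memoryless, so $\mathcal L$ is also the expected loss at the end of one random string. We write $N\in\mathbb N^A$ for that string's symbol counts.

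For $d$ counters of size $m$, that is $G=\mathbb Z_m^d$, the **one-way alphabet** has a no-op and one advance symbol of shift $e_j$ for each counter.

### 2.2 The network and its training

The network has $H$ complex units. Unit $j$ has an angle vector $\theta_j$ in the torus $\mathbb T=(\mathbb R/2\pi\mathbb Z)^A$. It starts each string at $h_j=1$, and the symbol $s$ multiplies it by $e^{i\theta_{j,s}}$. The logit is

$$f=b+\sum_j w_j\operatorname{Re}h_j=b+\sum_j w_j\cos(\theta_j\cdot N).$$

The initial angles are independent with a continuous density $\omega$ on $\mathbb T$. The readout starts at $w=0$ and the bias at the base rate, $b=-\log(|G|-1)$. All weights then move together, with no weight decay:

$$\dot w_j=-\partial_{w_j}\mathcal L,\qquad \dot\theta_j=-\varepsilon T^2\,\nabla_{\theta_j}\mathcal L,\qquad \dot b=-\varepsilon T^2\,\partial_b\mathcal L.\tag{2}$$

Up to a change of time, this is plain gradient flow with an output multiplier $1/(T\sqrt\varepsilon)$. The angle gradient of an untrained unit turns out to have order $T^{-2}$, so $\varepsilon$ sets the speed of its angles.

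### 2.3 Characters and features

We write a character as a homomorphism $\chi:G\to\mathbb R/2\pi\mathbb Z$ and identify it with the point $(\chi(\sigma(s)))_{s\in A}$ of $\mathbb T$. The dual group is then a finite subgroup $X\subset\mathbb T$, and $\chi(g)=\chi\cdot N$. A unit with $\theta_j=\chi$ holds $e^{i\chi(g)}$ on every string. The alphabet thus decides where the characters lie in weight space.

A feature, or **class**, is a pair $\pm\chi$. For counters we index characters by $\mathbb Z_m^d$. The **fundamental** $\pm e_j$ reads counter $j$, and the **symbol-blind** class $\pm\mathbf 1$ reads the sum of the counters.

**Definition 2 (Built and kept).** Initial angles **build and keep** $\chi_1,\dots,\chi_r$ if there are distinct units $j_1,\dots,j_r$, times $0<\tau_1<\dots<\tau_r$ and a constant $c_*>0$ with the following property. For each $\xi>0$, all sufficiently small $\varepsilon$, and all $T$ sufficiently large given $\varepsilon$, these hold up to training time $e^{c_*/\varepsilon}$.

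1. From time $(\tau_i+\xi)/\varepsilon$ on, $|\theta_{j_i}-\chi_i|\le T^{-6/5}$, and $w_{j_i}$ is positive and increasing.
2. Unit $j_i$ until time $(\tau_i-\xi)/\varepsilon$, and every unlisted unit throughout, has $|w_j|\le T^{-1/2}$ and $|\mathbb E\,h_je^{-i\chi(g)}|\le T^{-1/2}$ for all $\chi\in X$.
3. From time $(\tau_r+\xi)/\varepsilon$ on, every string of length at most $T^{3/2}$ is labelled correctly.

So as $T\to\infty$, the mean hidden state given $g$, which Anonymous (2026) call the code, carries the built classes and no others.

## 3 WHICH FEATURE SETS TRAINING SELECTS

### 3.1 The law

Call $\chi_1,\dots,\chi_r$ a **chain** if each $\chi_i$ lies outside the subgroup the earlier ones generate, and together they generate $X$. Each step at least doubles the subgroup, so $r\le\log_2|G|$.

**Theorem 1.** *Take any instance, and let $\omega$ be positive at every non-trivial character. As $H\to\infty$, the probability that the initial angles build and keep a given chain tends to (1). These limits sum to one.*

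In particular, training succeeds with probability tending to one, and it uses at most $\log_2|G|$ of its $H$ units. The symbol probabilities do not appear in (1). The presentation acts only through the position of $X$ in the torus.

### 3.2 Which sets are smallest

**Corollary 2.** *In the setting of Theorem 1, consider the event that the built set has the fewest classes of any generating set containing the first-built class. Its probability tends to one if and only if $G\cong\mathbb Z_p^d$ for a prime $p$, or $|G|$ is a product of two primes.*

So for this cell the conjecture of Anonymous (2026), with size counted in classes, holds at $\mathbb Z_3^3$ and fails at $\mathbb Z_4^2$ and $\mathbb Z_4\times\mathbb Z_6$. The last two are the exceptions they single out for gated cells. The match is not perfect: their measure of size, a variance dimension, also exceeds the bound in most runs at $\mathbb Z_2^4$.

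### 3.3 Moving the alphabet and the symmetry

Let the initial angles be Gaussian with mean zero and covariance $\beta^2\Sigma$, reduced modulo $2\pi$. Define the **length** of $\chi$ as the least value of $x^\top\Sigma^{-1}x$ over its lifts $x\in\mathbb R^A$.

**Corollary 3.** *As $\beta\to0$, the law (1) concentrates on greedy chains, in which each character is a shortest one outside the subgroup already generated. At $G=\mathbb Z_m^d$ with $d\ge2$ this gives the following.*

*(a) With the one-way alphabet and $\Sigma=I$, the network builds the $d$ fundamentals.*

*(b) Add a symbol of shift $e_i-e_j$ for each ordered pair $i\ne j$, with any positive probabilities, and keep $\Sigma=I$. The network builds the symbol-blind class first and then $d-1$ fundamentals. The missing counter is uniformly random.*

*(c) With the one-way alphabet, give the advance angles equal variances and pairwise correlation $\alpha\in[0,1)$, and make the no-op's angle independent of them. The outcome is that of (a) for $\alpha<1/2$ and that of (b) for $\alpha>1/2$.*

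Parts (a) and (b) share the group, the cell and the initialisation rule, and end with different features. Part (c) gives a threshold for how alike the exchanged symbols must start for the symbol-blind class to displace a counter. The threshold is the same at every no-op weight.

## 4 WHAT THE NETWORK BUILDS FIRST

### 4.1 The race

Put

$$\psi(\theta)=\sum_s p_s(1-e^{i\theta_s}),\qquad \Phi(\theta)=\mathbb E\,e^{i\theta\cdot N}=\frac1{1+T\psi(\theta)},\qquad P=\operatorname{Re}\frac1\psi\ge0 .$$

A unit's correlation with $\chi$ is $\Phi(\theta-\chi)$. After multiplication by $T$, its real part tends to $P(\theta-\chi)$, which has a pole at $\chi$. For a proper subgroup $S\subset X$ define

$$R_S(\theta)=\frac1{|G|}\sum_{\chi\notin S}P(\theta-\chi),\qquad \kappa_S=\frac{1-|S|/|G|}{2|G|}.$$

**Definition 3 (Race).** Start with $S=\{0\}$ and all units at their initial angles. Each unit follows

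$$d\theta/d\tau=R_S\nabla R_S/\kappa_S.\tag{3}$$

A unit **arrives** at $\chi\notin S$ if $P(\theta-\chi)\to\infty$ in finite time. A stage is **won** if one unit arrives while the others stay away from the poles up to that time. The winner is then removed, $S$ becomes $\langle S,\chi\rangle$, and the others continue. The race is **complete** if stages are won until $S=X$.

**Theorem 4.** *At every width, almost every choice of initial angles whose race is complete builds and keeps the winning characters, in the order and at the times $\tau_i$ of the race.*

### 4.2 Who wins

In a wide network the winners start near the poles. There write $\delta=\theta-\chi$, and use two coordinates: $u=\sum_sp_s\sin\delta_s$, and the orthogonal projection $v$ of $\delta$ onto $p^\perp$. Let $Q(v)=\frac12\sum_sp_sv_s^2$. After a change of time common to all units, (3) reads

$$\delta'=(P+B)(\nabla P+\nabla B).\tag{4}$$

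Here $B\ge0$ comes from the other poles. It changes between stages, and it is bounded near $\chi$ together with its gradient.

**Lemma 5.** *Let $\lambda\to0$. Uniformly in $B$, the following hold.*

*(a) A path that has $0$ as a limit point by time $L\lambda^6$ starts with $|v|\le C_L\lambda$ and $|u|\le C_L\lambda^{5/3}$.*

*(b) The path from $(u,v)=(\lambda^{5/3}\hat u,\lambda\hat v)$ arrives at time $\lambda^6(\Theta(\hat u,\hat v)+o(1))$, locally uniformly on $\hat v\ne0$. Here*

$$\Theta(\hat u,\hat v)=\frac{\hat u^6}{12|p|^2Q(\hat v)^2}+\Theta_0(\hat v),$$

*and $\Theta_0$ is continuous, positive and homogeneous of degree six.*

The arrival time is thus the same function at every pole, whatever has been built. Poles differ only in how many units start near them, and that number is proportional to $\omega(\chi)$. This gives (1).

## 5 WHAT THE NETWORK KEEPS, AND WHY IT STOPS

Let $\operatorname{sig}$ be the logistic function and let $F(g)$ be the logit of the locked units. With the bias at equilibrium, the residual's coefficient on a character is

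$$\nu_\chi=\operatorname{avg}_g\big[\operatorname{sig}F(g)\,(1-\cos\chi(g))\big].$$

This is positive for every $\chi\ne0$. It is the rate at which a locked unit's readout grows, and it also supplies a restoring force on that unit's angles (Lemma 9). So a built class is kept even if later classes make it redundant.

Building stops because $\nu_\chi$ decays like $1/t$ for every $\chi$ in the generated subgroup, whether or not $\chi$ was built (Lemma 10). Once the subgroup is $X$, an unused unit travels only $O(\varepsilon\log t)$ by time $t$. The saturation of the loss is essential here.

**Proposition 6.** *Use the loss $\frac12(y-f)^2$, the initial bias $1/|G|$ and the decision threshold $1/2$. Then Theorems 1 and 4 hold with $\langle\chi_1,\dots,\chi_i\rangle$ replaced by $\{0,\pm\chi_1,\dots,\pm\chi_i\}$ and $\kappa_S$ by $1/2$. The network builds every non-trivial class.*

## 6 RELATED WORK

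**Recognizers.** The task, the role of generating sets, the missing counter and the conjecture come from Anonymous (2026). Zhang & Li (2026) observe recurrent networks passing through chains of subgroups during training, and leave their selection open. Theorem 1 gives the law of such a chain in our setting.

**Which Fourier features arise.** Kunin et al. (2025) and Marchetti et al. (2026) order the features of two-layer networks under the squared loss and vanishing initialisation. In that regime Yarotsky et al. (2026) prove that tensor gradient flow is a greedy matching of units to Fourier modes, which is the closest earlier greedy law. There a learned mode excludes only itself. He et al. (2026) prove that each neuron of a two-layer network takes a uniformly random character, with the output scale held fixed while the features form. Morwani et al. (2024) show that maximum-margin networks use all frequencies. None of these selects a generating set. Formula (1) combines competition (Ding et al., 2024), chance (Chughtai et al., 2023) and dependence on the input encoding (Marchetti et al., 2026).

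**Ideas used.** That saturation of the logistic loss starves other features is due to Pezeshki et al. (2021). Separating the readout's time scale from the features' follows Marion & Berthier (2023). Successive draws proportional to fixed weights are the choice model of Luce (1959).

## 7 CONCLUSION

For the rotation cell, the features that training selects have an explicit law. They form a random chain, weighted by the initial density, and the chain ends when it generates the dual group. The specification and the loss decide which sets can occur. The alphabet and the initialisation decide how often each does. Appendix B states the limits of these results.

## A PROOFS

Sections A.1 to A.5 prove Theorem 4. Section A.6 proves Lemma 5 and Theorem 1, and A.7 proves the remaining statements.

**Notation.** Put $\rho=\operatorname{Re}\Phi$ and $q=\operatorname{Re}\psi$. Positive constants $c,C$, and those implied by $\asymp$, depend only on the instance unless stated otherwise. With $|\theta|$ the distance to $0$,

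$$q\asymp|\theta|^2,\qquad |\psi|\asymp|p\cdot\theta|+|\theta|^2\ \text{ near }0,\qquad |\Phi|^{-1}\asymp1+T|\psi|,\qquad |\nabla\Phi|\le CT|\Phi|^2.\tag{5}$$

The function $\rho$ is even. Away from $0$, $\Phi$ and $\nabla\Phi$ are $O(1/T)$, and $T\rho\to P$ in $C^1$.

### A.1 The slope of a peak

**Lemma 7.** *There is $M_0$ such that, if $\delta\neq0$ and $T\rho(\delta)\ge M_0$,*

$$|\delta|^2\le\frac{C(1-\rho)}{T\rho},\qquad |\nabla\rho|\ge\frac{c\rho(1-\rho)}{|\delta|},\qquad |\nabla\rho|^2\ge cT\rho^3(1-\rho).$$

*Also $|\nabla P|^2\ge cP^3$ wherever $P>M_0$.*

*Proof.* We have $\rho=(1+Tq)|\Phi|^2\le1/(1+Tq)$. This gives the first bound and makes $\delta$ small.

Differentiate along the field $Y=-\frac12(\delta+(p\cdot\delta)\mathbf 1)$. Taylor expansion and (5) give

$$Y\psi=-\psi-\tfrac12(p\cdot\delta)^2+O(|\delta|^3)=-\psi\,(1+O(|\delta|)).$$

Hence $Y\Phi=\Phi(1-\Phi)(1+O(|\delta|))$, uniformly in $T$. Write $\Phi=\rho+iz$. Then $\operatorname{Re}\Phi(1-\Phi)=\rho(1-\rho)+z^2$ and $|\Phi||1-\Phi|\le\rho(1-\rho)+|z|+z^2$, so

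$$Y\rho\ge\tfrac12\big(\rho(1-\rho)+z^2\big)-C|\delta||z|.$$

If $\rho\le1/2$, then $|\delta|^2z^2\le|\delta|^2\rho/(1+Tq)\le C\rho^2/M_0$. If $\rho\ge1/2$, then $C|\delta||z|\le z^2/2+C'(1-\rho)/M_0$. For large $M_0$ both cases give $Y\rho\ge\rho(1-\rho)/4$.

Since $|Y|\le C|\delta|$, the second bound follows, and the first two imply the third. Letting $T\to\infty$ gives the bound for $P$. □

### A.2 The motion of a free unit

Let $\mathcal C(\theta)=\mathbb E[(y-\operatorname{sig}f)\cos(\theta\cdot N)]$, where $f$ does not vary with the argument $\theta$. Then (2) reads

$$\dot w_j=\mathcal C(\theta_j),\qquad \dot\theta_j=\varepsilon T^2w_j\nabla\mathcal C(\theta_j),\qquad \dot b=\varepsilon T^2\mathcal C(0).$$

Split the units into a **locked** set $I$ and a **free** set $J$. Each $i\in I$ has a character $\chi_i\ne0$ and an error $\delta_i=\theta_i-\chi_i$, and $S$ is the subgroup the $\chi_i$ generate. For $j\in J$ put $\gamma_j=Tw_j$. Fix a number $W$.

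- The weights are **regular** if $|\delta_I|\le3T^{-5/4}$, the numbers $|b|,|w_i|,|\gamma_j|$ are at most $W$, and every free $\theta_j$ is at distance at least $1/W$ from $S$.
- A free unit $j$ is **clear** if $\sum_{l\in J}k_l\theta_l$ is at distance at least $1/W$ from $X$ for every $k\in\mathbb Z^J$ with $k_j\ne0$ and $|k|_1\le3$.

In A.2 to A.4 the weights are regular. The symbols $O$ and $o$ there refer to $T\to\infty$ and may depend on $H,\varepsilon,W$. Define

$$F(g)=b+\sum_{i\in I}w_i\cos\chi_i(g),\qquad \nu_\chi=\operatorname{avg}_g[(y-\operatorname{sig}F)\cos\chi],$$

$$\kappa=\tfrac12\operatorname{avg}_g\operatorname{sig}'F,\qquad R(\theta)=\sum_{\chi\in X}\nu_\chi P(\theta-\chi).$$

Expand $\operatorname{sig}(b+\sum_jw_j\cos x_j)=\sum_{k\in\mathbb Z^H}a_ke^{ik\cdot x}$. Each $a_k$ is real and is unchanged when any coordinate of $k$ changes sign. Since $y=|G|^{-1}\sum_\chi e^{i\chi\cdot N}$,

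$$\mathcal C(\theta)=\frac1{|G|}\sum_{\chi\in X}\rho(\theta-\chi)-\sum_ka_k\,\rho\Big(\theta-\sum_lk_l\theta_l\Big).\tag{6}$$

Call $|k_J|_1$ the **order** of a term and $|a_k|$ its weight. Taylor's theorem in $w_J$, with remainders bounded in every $C^m$ norm, gives two facts. Both remain true when weights are multiplied by a fixed power of $1+|k|$.

- For $m=1,2,3$, the terms of order at least $m$ have total weight $O(T^{-m})$.
- Up to total weight $O(T^{-2})$, the series is that of $\operatorname{sig}F^0+\operatorname{sig}'F^0\sum_{j\in J}w_j\cos x_j$, where $F^0=b+\sum_{i\in I}w_i\cos x_i$.

By smoothness the terms with $|k|>\sqrt T$ are negligible. For the others, $\sum_Ik_i\theta_i$ is within $o(1)$ of $\sum_Ik_i\chi_i\in S$. Grouping the terms of order zero by this character gives the Fourier coefficients of $\operatorname{sig}F$ on $G$.

**Lemma 8.** *We have $\mathcal C(0)=\nu_0+o(1)$, and $\mathcal C(\theta_i)=\nu_{\chi_i}+o(1)$ for $i\in I$. A clear unit satisfies*

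$$\dot\gamma_j=R(\theta_j)-\kappa\gamma_j+o(1),\qquad \dot\theta_j=\varepsilon\gamma_j\nabla R(\theta_j)+o(1).\tag{7}$$

*Proof.* For $\chi\in X$ and fixed $k$, $\rho(\chi+\sum_Ik_i\delta_i)\to\mathbf 1[\chi=0]$, because $T|\delta_I|\to0$. This proves the first sentence.

Now evaluate (6) and its gradient at $\theta_j$. The first sum and the terms of order zero give $R/T$ and $\nabla R/T$, up to $o(1/T)$. Terms of order at least three give $O(T^{-2})$, since $|\nabla\rho|\le CT$. Terms of order one or two with $k_j\ne1$ have arguments away from $0$, since $j$ is clear, and they also give $O(T^{-2})$.

The terms with $k_j=1$ remain. They cancel in the gradient, because reversing the other coordinates of $k$ preserves $a_k$ and $\nabla\rho$ is odd. In $\mathcal C$ itself, those of order one give $-\kappa w_j+o(1/T)$ and the rest give $O(T^{-2})$. □

### A.3 Locked units stay locked

**Lemma 9.** *Suppose that at time $t_0$ we have $\nu_0=o(1)$, $|\delta_I|\le2T^{-5/4}$ and $w_i\ge1/T$ for all $i\in I$. While the weights are regular, these conditions persist and $\dot w_i=\nu_{\chi_i}+o(1)>0$. From time $t_0+1$ on, $|\delta_I|=O(T^{-2})$.*

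*Proof.* By Lemma 8, $\dot\nu_0=-2\kappa\varepsilon T^2(\nu_0+o(1))+O(1)$. As $\kappa$ is bounded below independently of $T$, $\nu_0$ stays $o(1)$. Since $y$ is supported at $g=0$,

$$\nu_\chi=\nu_0+\operatorname{avg}_g[\operatorname{sig}F\,(1-\cos\chi)].\tag{8}$$

So $\nu_{\chi_i}\ge c_W>0$, with $c_W$ independent of $T$, and each $w_i$ increases.

For the angles, define

$$\Lambda(z)=\operatorname{avg}_g\ \mathrm{loss}\Big(y,\ b+\sum_{i\in I}w_i\cos(\chi_i(g)+z_i)\Big),$$

and let $z_i=\delta_i\cdot N$. Deleting the free units changes $\nabla\mathcal C(\theta_i)$ by $O(1/T)$. Indeed, terms of order one have arguments away from $0$, and all other changes have weight $O(T^{-2})$.

What remains is $-\mathbb E[N(y-\operatorname{sig}f)\sin(\chi_i(g)+z_i)]$, in which $N$ multiplies a smooth function of $(g,z)$. Expand that function in a Fourier series. The terms with a non-trivial character of $g$ contribute values of $\nabla\Phi$ away from $0$, in total $O(1/T)$. The other terms form the average over $g$. Therefore

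$$w_i\nabla\mathcal C(\theta_i)=-\mathbb E[N\,\partial_i\Lambda(z)]+O(w_i/T).\tag{9}$$

The substitution $g\mapsto-g$ shows that $\Lambda$ is even, so $\nabla\Lambda(0)=0$. By convexity of the loss in the logit, $\nabla^2\Lambda(0)$ is a positive semidefinite matrix plus $\operatorname{diag}(w_i\nu_{\chi_i})$. Every derivative of $\Lambda$ involving the index $i$ is $O(w_i)$, and $\min(w_i,w_l)|z_iz_l|\le w_iz_i^2+w_lz_l^2$. Taylor's theorem gives

$$z\cdot\nabla\Lambda(z)\ge\big(c_W-O(|z|)\big)\sum_iw_iz_i^2.$$

On $|N|\le T^{9/8}$ we have $|z|=o(1)$, and $\mathbb E[|N|^3;|N|>T^{9/8}]=o(1)$. Also $\mathbb E\,NN^\top\succeq T\operatorname{diag}(p)$. So $\mathbb E[z\cdot\nabla\Lambda]\ge2c_W'T\sum_iw_i|\delta_i|^2$ for some $c'_W>0$.

Multiply (9) by $\delta_i$, sum over $i$, and apply Young's inequality to the error. This gives

$$\frac12\frac d{dt}|\delta_I|^2\le-\varepsilon T^2\Big(c_W'\,T\min_iw_i\,|\delta_I|^2-O(T^{-3})\Big).$$

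Since $T\min_iw_i\ge1$, the right side is negative at $|\delta_I|=2T^{-5/4}$. After time $t_0+\frac12$, $\min_iw_i$ is bounded below independently of $T$. The same inequality then gives $|\delta_I|^2=O(T^{-4})$ from time $t_0+1$. □

Let $K=\bigcap_{i\in I}\ker\chi_i$. Let $\ell=|G|^{-1}\sum_{g\notin K}\operatorname{sig}F(g)$ be the acceptance mass on the states that the built features can reject.

**Lemma 10.** *In the setting of Lemma 9, $\ell\le C/(1+t-t_0)$. For $\chi\notin S$ we have $\nu_\chi=1/|G|$, and for $\chi\in S$ we have $|\nu_\chi|\le2\ell+o(1)$. Always $\kappa\ge c\ell$. If $S\ne X$, then $\kappa\ge c$ and $|\kappa-\kappa_S|\le C\ell+o(1)$.*

*Proof.* The function $F$ is constant on the cosets of $K$, and $S$ is the set of characters that vanish on $K$. With (8), this gives the claims on $\nu_\chi$.

Since $\nu_0=o(1)$, we have $\sum_g\operatorname{sig}F(g)=1+o(1)$. As $F$ is largest on $K$, $\operatorname{sig}F(0)\ge1/|G|-o(1)$, and $\operatorname{sig}F\le\frac12+o(1)$ off $K$. Moreover $|K|\operatorname{sig}F(0)=1-|G|\ell+o(1)$. These facts give the claims on $\kappa$, since $|K|=|G|/|S|$.

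If $I$ is empty then $\ell=0$. Otherwise let $U=\sum_{g\notin K}e^{F(g)-F(0)}\le|G|$, so that $\ell\asymp e^{F(0)}U$. If $K\ne\{0\}$, then $|F(0)|\le C$ and $\ell\asymp U$. If $K=\{0\}$, then $\ell\asymp1-\operatorname{sig}F(0)\asymp e^{-F(0)}$, so $\ell\asymp\sqrt U$.

Every term of $U$ decreases. For the state $g$ of the largest term, some $\chi_i(g)\ne0$, and (8) gives $\dot w_i\ge c\ell$. Hence $\dot U\le-cU\ell$. In both cases this integrates to the stated bound. □

### A.4 Capture at a pole

**Lemma 11.** *There is a constant $M_1$, depending only on the instance, with the following property. Suppose $|\delta_I|=O(T^{-2})$ and every free unit other than $j$ is clear. Suppose that at some time $\gamma_j\ge1$ and $T\rho(\theta_j-\chi)\ge M\ge M_1$, with $\chi\notin S$. Then $|\theta_j-\chi|$ falls to $T^{-5/4}$ within time $C/(\varepsilon M^2)$. Meanwhile $\rho(\theta_j-\chi)$ increases, $\gamma_j$ stays at least $1$, and $\gamma_j$ grows by at most $C/\varepsilon$.*

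*Proof.* Write $\delta=\theta_j-\chi$, evaluate $\rho$ and $\Phi$ at $\delta$, and put $x=T\rho$. By Lemma 7, $|\delta|^2\le C/M$ while $x\ge M$. We first show that

$$\Big|\nabla\mathcal C(\theta_j)-\frac{\nabla\rho}{|G|}\Big|\le\frac CT+O\Big(\min\big\{|\Phi|^2,\ \sqrt{1-\rho}+T^{-1}\big\}\Big).\tag{10}$$

In (6), the other characters and the terms of order zero contribute at most $C/T$, because every $|\nu_{\chi'}|\le1$. Terms of order at least three, and terms involving another free unit, contribute $O(T^{-2})$ as in Lemma 8. Terms with $k_j=1$ cancel.

The remaining terms have total weight $O(1/T)$. Their arguments are $\chi'+\zeta$, where $\chi'\in X$, $\zeta=m\delta-\sum_Ik_i\delta_i$ and $m\in\{-1,2,3\}$. Those with $\chi'\ne0$ contribute $O(T^{-2})$. For the others we have two bounds. First, $|\sum_Ik_i\delta_i|=O(T^{-3/2})$, so (5) gives $|\nabla\rho(\zeta)|\le CT|\Phi(\delta)|^2$. Second, Cauchy–Schwarz and $\mathbb E\sin^2(\delta\cdot N)\le2(1-\rho)$ give

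$$|\nabla\rho(\zeta)|\le\mathbb E\,|N||\sin(\zeta\cdot N)|\le CT\sqrt{1-\rho}+O(|k|).$$

This proves (10).

We compare (10) with Lemma 7. If $\rho\le1/2$, then $|\nabla\rho|\ge cM^{3/2}/T$, and

$$|\Phi|^2=\frac{\rho}{1+Tq}\le\frac{C\rho}{\sqrt T|\delta|}=o(|\nabla\rho|).$$

If $\rho\ge1/2$ and $|\delta|\ge T^{-5/4}$, then $|\nabla\rho|\ge c\sqrt{T(1-\rho)}\ge c'T^{-1/4}$. For large $M_1$ and $T$, the error in (10) is therefore at most half the main term in both cases. Hence

$$\dot x\ge c\,\varepsilon\gamma_j\,x^3(1-\rho).\tag{11}$$

In $T\mathcal C(\theta_j)$, the part linear in $w_j$ is $-\gamma_j\mathbb E[\operatorname{sig}'F^0\cos^2(\theta_j\cdot N)]$, which lies in $[-\gamma_j,0]$. The parts linear in other free weights, and all higher parts, are $o(1)$. So

$$x/|G|-C-\gamma_j\le\dot\gamma_j\le x/|G|+C.$$

For large $M_1$ this keeps $\gamma_j\ge1$.

By (11), the range $\rho\le1/2$ lasts at most $C/(\varepsilon M^2)$. In it $\dot\gamma_j\le C\dot x/(\varepsilon x^2)$, so $\gamma_j$ grows by at most $C/\varepsilon$. Afterwards $1-\rho$ decays at rate at least $c\varepsilon T^2$. By Lemma 7, $|\delta|$ reaches $T^{-5/4}$ in further time $O(T^{-2}\log T)$, during which $\gamma_j$ changes by $o(1)$. □

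### A.5 Theorem 4

**Almost every race is clear.** Consider the configurations with $\sum_Jk_l\theta_l\in X$ for some $0<|k|_1\le3$. They form finitely many submanifolds of codimension $n\ge2$. Before the end of a stage the joint motion is a smooth flow, so the starting points whose orbits meet these submanifolds form a null set.

Given the winner's starting point, the length of the stage is fixed. The other units' end points are then a diffeomorphic image of their starting points. By Fubini's theorem, null sets of end points have null preimages. This covers the final instant, when the winner lies in $X$, and carries the argument to the next stage.

So for almost every complete race, and a suitable $W$, the losers are clear on each closed stage. The winner is clear on any closed interval before its arrival.

**Training follows the race.** Fix such a race. Constants may now depend on it, but not on $\varepsilon$ or $T$. We move a winner into $I$ when it first comes within $T^{-5/4}$ of its character.

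Always $|\dot w_j|\le1$, and $\nu_0=o(1)$ bounds $b$ in terms of $w$. So, given $\varepsilon$, we can choose $W$ to exceed strictly the bounds on $w$ and $b$ up to time $e^{c_*/\varepsilon}$, and all bounds obtained below. We argue up to the first failure of regularity or of the required clearness. The estimates show that no failure occurs.

We prove the following by induction on the stages. At each lock, the time $\varepsilon t$ and the free angles tend to their values in the race, as $T\to\infty$ and then $\varepsilon\to0$. The free $\gamma_j$ are bounded independently of $\varepsilon$, and the hypotheses of Lemma 9 hold. All of this is true at $t=0$.

Take a stage that begins at $t_0$. For large $M$, let $\tau'$ be the race time at which its winner reaches $P(\theta-\chi)=2M$. Up to time $\tau'/\varepsilon$ we use (7) and Lemma 10, with constants that may depend on $M$. Since $\kappa\ge c$, each $\gamma_j$ stays bounded and $|\dot\theta_j|\le C\varepsilon$. The lag $\Delta_j=\gamma_j-R_S(\theta_j)/\kappa_S$ then satisfies

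$$|\dot\Delta_j+\kappa_S\Delta_j|\le C(\ell+\varepsilon).$$

So $\Delta_j\to0$ at time $\tau'/\varepsilon$, and $\int(|\Delta_j|+\ell)\,dt\le C\log(1/\varepsilon)$. In the time $\tau=\varepsilon t$, the angles solve (3) with integrated error at most $C\varepsilon\log(1/\varepsilon)$. By Grönwall's inequality they converge to the race.

At time $\tau'/\varepsilon>t_0+1$ the winner therefore meets the hypotheses of Lemma 11. It locks within race time $C/M^2$, and stays within $C/\sqrt M$ of $\chi$ until then. The losers lie in a compact set away from $X$ that does not depend on $M$. By (7), their $\gamma_j$ and their speeds in race time are bounded independently of $M$. They move at most $C/M^2$ and remain clear. As $M\to\infty$, $\tau'$ tends to the end of the stage, which completes the induction.

**Nothing more is built.** After the last lock $S=X$. At the free units, Lemma 10 gives $|R|+|\nabla R|\le C\ell$ and $\kappa\ge c\ell$. The $o(1)$ errors are absorbed because $\ell$ is bounded below independently of $T$. By (7), $\gamma_j$ stays bounded, and $\theta_j$ moves at most $C\varepsilon\log(1+t)$. For small $c_*$ every free unit thus stays clear until time $e^{c_*/\varepsilon}$.

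Lemma 9 now gives item 1 of Definition 2. Item 2 holds because a clear unit has $w_j=O(1/T)$ and $\Phi(\theta_j-\chi)=O(1/T)$.

From time $(\tau_r+\xi)/\varepsilon$ on, $\ell\le C\varepsilon/\xi$. For small $\varepsilon$, then, $F(0)\ge1$ and $F(g)\le-1$ for $g\ne0$. On a string of length at most $T^{3/2}$, the bound $|\delta_I|=O(T^{-2})$ gives $|f-F(g)|=O(T^{-1/2})$. This is item 3. □

### A.6 Lemma 5 and Theorem 1

*Proof of Lemma 5.* Put $D=q^2+u^2$. Then $P=q/D$, and

$$\nabla P=\frac{(u^2-q^2)\nabla q-2qu\nabla u}{D^2},\qquad |\nabla q|\le C|\delta|,\qquad \nabla u=p+O(|\delta|^2).\tag{12}$$

Also $\delta=v+O(|u|+|\delta|^3)$.

(a) The speed is bounded on a fixed annulus around $0$, so the path stays in a small ball. There $P\le C|\delta|^{-2}$, and the projection of $\nabla P$ onto $p^\perp$ has norm at most $C|\delta|^{-3}$. Hence $|(|v|^6)'|\le C$, and $|v|\le C_L\lambda$ throughout.

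Likewise $1+P\le C|\delta|^2/u^2$ and $1+|\nabla P|\le C|\delta|^2/|u|^3$, so $|(u^6)'|\le C|\delta|^4$. The supremum $u_*$ of $|u|$ thus satisfies $u_*^6\le C_L\lambda^6(u_*^4+\lambda^4)$. This gives $u_*\le C_L\lambda^{5/3}$.

(b) We follow the path through three ranges.

First suppose $|v|\asymp\lambda$ and $\lambda^{2.1}\le|u|\le C\lambda^{5/3}$. Here $q=(1+o(1))Q(v)$ and $P\to\infty$. The first term of (12) and $\nabla B$ are both $O(\lambda/D)$. Their ratio to the second term is $O(\lambda q/|u|+\lambda|u|/q)=o(1)$. So

$$\delta'=-2q^2uD^{-3}\,(p+o(1)).$$

Thus $|u|$ falls to $\lambda^{2.1}$ while $v$ moves by $o(\lambda)$. The time taken is

$$(1+o(1))\int\frac{(q^2+u^2)^3}{2|p|^2q^2|u|}\,d|u|=\lambda^6\Big(\frac{\hat u^6}{12|p|^2Q(\hat v)^2}+o(1)\Big).$$

Next fix a small $\zeta>0$. While $\zeta\lambda\le|v|\le C\lambda$, the same estimate keeps $|u|\le\lambda^{2.1}$. In this band (12) gives $v'=-\nabla Q/Q^3+o(\lambda^{-5})$, with the gradient taken in $p^\perp$. So $v/\lambda$, in time units $\lambda^6$, converges to the flow $v'=-\nabla Q/Q^3$. Along that flow $(Q^3)'\asymp-1$. Its time $\Theta_0(\hat v)$ to reach $0$ is therefore finite, positive, continuous and homogeneous of degree six.

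Finally, at $|v|=\zeta\lambda$ we have $P\ge c(\zeta\lambda)^{-2}$. Lemma 7 and (4) give $P'\ge cP^4$ from then on. So the path arrives within further time $C(\zeta\lambda)^6$. Let $\zeta\to0$. □

*Proof of Theorem 1.* Choose $\lambda$ so that $H\lambda^{n+2/3}=1$. A bounded set in the coordinates $(\hat u,\hat v)$ then has volume of order $1/H$ in $\mathbb T$. By continuity of $\omega$, the rescaled initial angles near the non-trivial characters converge to independent Poisson processes. Their intensities are $c\,\omega(\chi)$, with the same $c$ for every $\chi$.

Let $E_\chi$ be the least value of $\Theta$ over the points of the process at $\chi$. The set $\{\Theta\le x\}$ is bounded. By scaling its volume is $c'x^a$, where $a=(n+2/3)/6$. So the variables $E_\chi^a$ are independent exponentials with rates proportional to $\omega(\chi)$.

Fix $L$ large, so that every $E_\chi<L$ with probability close to one. By Lemma 5(a), only units starting in a fixed rescaled box can reach a pole by time $L\lambda^6$. Almost surely the limit points in the boxes are finitely many, have $\hat v\ne0$, and have distinct values of $\Theta$. By Lemma 5(b), each such unit arrives at time $\lambda^6(\Theta+o(1))$, unless its pole has already been removed.

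Let $H\to\infty$ and then $L\to\infty$. The race is complete with probability tending to one. Its winners converge in law to the list obtained by scanning the characters in increasing order of $E_\chi$ and skipping those already generated.

Exponential variables are memoryless. So, given the past, the next winner is $\chi\notin S$ with probability $\omega(\chi)/\sum_{\chi'\notin S}\omega(\chi')$. This is (1), and Theorem 4 transfers it to training. □

### A.7 The corollaries and the squared loss

*Proof of Corollary 2.* Every chain has positive limiting probability, so we must decide when all chains are smallest. In $\mathbb Z_p^d$ every chain is a basis. If $|G|$ is a product of two primes, a chain has length one when $\chi_1$ generates and length two otherwise.

In every other case some $\chi_1$ of prime order has a non-trivial quotient $X/\langle\chi_1\rangle$ that is not elementary abelian. To find it, split $X$ into cyclic factors of prime-power order.

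- If there is only one factor, its order is at least $p^3$, and any element of order $p$ serves.
- If there are several and one has non-prime order, take $\chi_1$ in another factor.
- If all have prime order, keep two of different orders and take $\chi_1$ in a third.

Such a quotient has fewer generators than composition factors. A chain that follows a composition series through $\langle\chi_1\rangle$ is therefore not smallest. □

*Proof of Corollary 3.* Up to a common factor, $\omega(\chi)$ is the sum of $\exp(-x^\top\Sigma^{-1}x/2\beta^2)$ over the lifts of $\chi$. So a longer character has vanishing weight relative to a shorter one as $\beta\to0$.

In (c), the lift given by $a\in\mathbb Z^d$ has length proportional to

$$(1-\alpha)|a|^2+\alpha\sum_{i<j}(a_i-a_j)^2.$$

A non-constant $a$ has at least $d-1$ unequal pairs. So the minimum over non-constant vectors is $(1-\alpha)+\alpha(d-1)$, attained only at $\pm e_j$. Over non-zero constant vectors it is $(1-\alpha)d$, attained only at $\pm\mathbf 1$.

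For $\alpha<1/2$ the fundamentals are shortest, and the greedy chain takes all $d$. This includes (a). For $\alpha>1/2$ it takes $\pm\mathbf 1$ first, which generates every constant vector. It then takes fundamentals, and $d-1$ of them complete the chain. The density is symmetric in the counters, so the missing one is uniform.

In (b), let $\|\cdot\|$ be the distance to $m\mathbb Z$. The length is proportional to $\sum_j\|a_j\|^2+2\sum_{i<j}\|a_i-a_j\|^2$. Its minimum is $d$ on non-zero constant vectors, at $\pm\mathbf 1$, and $2d-1$ on the others, at $\pm e_j$. The same argument applies. □

*Proof of Proposition 6.* Replace $\operatorname{sig}$ by the identity, and let $S=\{0\}\cup\{\pm\chi_i:i\in I\}$. Only $k=0$ and $k=\pm e_j$ now occur in (6). So the terms of order zero still have frequencies near $S$, which is all that Lemmas 8, 9 and 11 use of its being a subgroup.

Now $\kappa=1/2$, $\nu_\chi=1/|G|$ off $S$, and $\nu_{\pm\chi_i}=1/|G|-w_i\operatorname{avg}\cos^2\chi_i$. Since $\dot w_i=\nu_{\chi_i}+o(1)$, the last quantity decays exponentially from $1/|G|$, up to $o(1)$. On any fixed time interval it is thus bounded below independently of $T$. This replaces (8) in Lemma 9. It also gives the conclusions of Lemma 10 with $\ell=\sum_i\nu_{\chi_i}$. Once $S=X$, we have $|F-y|\le C\ell+o(1)$. Sections A.5 and A.6 then apply as written. □

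## B LIMITATIONS AND OPEN QUESTIONS

The results concern the rotation cell under gradient flow on the expected loss. They do not prove the corresponding statements for the LSTM, the GRU or the Elman network. In those cells the agreement of exchanged symbols develops during training, whereas Corollary 3(c) puts it in the initial weights.

The limits are taken in order: $T\to\infty$, then $\varepsilon\to0$, then $H\to\infty$, and in Corollary 3 finally $\beta\to0$. We give no rates, and the proof uses the ratio of learning rates in (2). At finite width Theorem 4 still applies, but the race depends on the symbol probabilities and we do not show that it is complete.

Keeping is proved until time $e^{c_*/\varepsilon}$. Whether unused units add redundant classes after that is open. So is the law for non-abelian groups, where Zhang & Li (2026) observe chains through subgroups that are not normal.
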